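# A SHORT PROOF OF MACQUEEN'S THEOREM ON SEQUENTIAL $k$-MEANS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the principal theorem of MacQueen [5]. The theorem concerns the sequential $k$-means process, in which each new observation is averaged into the nearest of $k$ running means. The observations are drawn independently from an absolutely continuous distribution whose support is compact and convex. The assertion is that the mean squared distance from the population to the nearest mean converges almost surely, and that its limit is the within-class variance of a configuration of $k$ distinct points, each the centroid of its own cell.

The proof has two steps. The mean squared distance, increased by a constant times the sum of the reciprocal group sizes, is a nonnegative supermartingale. The limit is then identified by one application of bounded convergence, which also shows that no two of the limiting points coincide. The only result on stochastic processes that we need is that a nonnegative supermartingale converges almost surely.

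The two theorems of [5] are stated in section 2.1 and proved in section 2.2, under the original hypotheses. Section 2.3 compares the argument with earlier ones. Section 3, which is not needed for those theorems, draws a stronger conclusion from the same hypotheses: almost surely, *every* limit point of the process consists of distinct centroids, and every group receives a positive fraction of the sample.

Several ingredients come from earlier work. Applying martingale theory to the cost, and bounding the new cost by means of the old partition, are both MacQueen's ideas. Bottou and Bengio [2] interpreted the process as stochastic gradient descent. The closest later work is that of Dasgupta, Mahajan and So [3]. They prove convergence of the cost for a broad class of online rules from a pathwise quadratic bound and the summability of the squared steps, and our inequality (2.7) is that bound. Their theorem on limit points requires further conditions, and they leave open whether it covers the running-mean rule. Absorbing summable errors into a supermartingale is a familiar device, associated with Robbins and Siegmund [7].

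The geometric principle we use is that a centroid cannot lie on the boundary of its convex cell. It underlies lemma 1 of [5]. For Lloyd's deterministic iteration, Emelianenko, Ju and Rand [4] and Pagès and Yu [6] proved that the centers do not merge, and the supporting hyperplane form of the principle is lemma 2.2 of [6]. What we contribute is the explicit supermartingale (2.5), the reduction of all the geometry to a single passage to the limit, and the result of section 3.

## 2. Asymptotic behavior of the $k$-means

**2.1. Preliminaries.** Let $z_1,z_2,\dots$ be independent points of Euclidean space $E_N$ with common distribution $p$. As in [5], we assume throughout that

(i) $p$ is absolutely continuous;

(ii) $p(R)=1$ for a compact convex set $R$, and every nonempty open subset of $R$ has positive probability.

By (i), hyperplanes are null and $R$ has interior points. Being convex, $R$ is then the closure of its interior, so by (ii) every ball centered in $R$ has positive probability. Let $D$ be the diameter of $R$.

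A *$k$-point* is a tuple $x=(x_1,\dots,x_k)$ of points of $E_N$, with norm given by $|x|^2=\sum_i|x_i|^2$. We call it *admissible* if its members lie in $R$ and are pairwise distinct. The cell $S_i(x)$ consists of the points whose nearest member of $x$ is $x_i$, ties going to the lowest index. Let $u_i(x)$ be the conditional mean of $p$ on $S_i(x)$, with $u_i(x)=x_i$ if the cell is null. Put

$$
W(x)=\int \min_i|z-x_i|^2\,dp(z),\qquad V(x)=\sum_{i=1}^k\int_{S_i(x)}|z-u_i(x)|^2\,dp(z),
$$

and define $g(x)=(g_1(x),\dots,g_k(x))$ by

$$
g_i(x)=\int_{S_i(x)}(z-x_i)\,dp(z)=p(S_i(x))\,\big(u_i(x)-x_i\big). \tag{2.1}
$$

The $k$-point $x$ is *unbiased* if $x_i=u_i(x)$ for all $i$, or equivalently if $g(x)=0$. In that case $W(x)=V(x)$. By bounded convergence, $W$ is continuous.

The process starts from $x^1=(z_1,\dots,z_k)$, with weights $w_i^1=1$. If $z_{n+k}\in S_i(x^n)$, then

$$
x_i^{n+1}=x_i^n+\frac{z_{n+k}-x_i^n}{w_i^n+1},\qquad w_i^{n+1}=w_i^n+1,
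$$

and the other means and weights stay as they are. In particular $1\le w_i^n\le n$. We write $p_i^n=p(S_i(x^n))$ and $u_i^n=u_i(x^n)$, and let $\mathcal F_n$ be the $\sigma$-field generated by $z_1,\dots,z_{n+k-1}$.

Almost surely every $x^n$ is admissible. This holds for $n=1$, and convexity keeps the means in $R$. If $x^n$ is admissible and the $i$-th mean is updated, then for $j\ne i$ the affine function $\xi\mapsto|\xi-x_j^n|^2-|\xi-x_i^n|^2$ is positive at $x_i^n$ and nonnegative at $z_{n+k}$. It is therefore positive at $x_i^{n+1}$, and so $x_i^{n+1}\ne x_j^n$.

The results of [5] are the following, the first being the principal one.

**THEOREM 1.** *Under* (i) *and* (ii), *almost surely $W(x^n)$ converges, and its limit equals $V(x)$ for some unbiased $k$-point $x$ with pairwise distinct members.*

**THEOREM 2.** *Under* (i) *and* (ii), *almost surely*

$$
\frac1m\sum_{n=1}^m\sum_{i=1}^k p_i^n\,|x_i^n-u_i^n|\to0\qquad\text{as } m\to\infty .
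$$

**2.2. Proofs.** The first lemma is deterministic. Its point is that the hyperplane bisecting two means has a subsequential limit even when the means themselves run together.

**LEMMA 1.** *Let $y^1,y^2,\dots$ be admissible $k$-points with $g(y^n)\to0$. Then along some subsequence $y^n$ converges to an admissible unbiased $k$-point $x$, and $p(S_i(y^n))\to p(S_i(x))>0$ for every $i$.*

**PROOF.** Pass to a subsequence along which $y^n\to x$ and each of the unit vectors $e_{ij}^n=(y_i^n-y_j^n)/|y_i^n-y_j^n|$, $i\neq j$, converges to a unit vector $e_{ij}$. The functions $f_{ij}^n(z)=\langle z-\tfrac12(y_i^n+y_j^n),e_{ij}^n\rangle$ then converge pointwise to $f_{ij}(z)=\langle z-\tfrac12(x_i+x_j),e_{ij}\rangle$. We have $|z-y_j^n|^2-|z-y_i^n|^2=2|y_i^n-y_j^n|\,f_{ij}^n(z)$, and in the limit

$$
|z-x_j|^2-|z-x_i|^2=2|x_i-x_j|\,f_{ij}(z). \tag{2.2}
$$

Let $C_i=\{z: f_{ij}(z)>0\text{ for all }j\ne i\}$. Almost every $z$ lies on none of the hyperplanes $f_{ij}=0$. For such a $z$ and all large $n$, each $f_{ij}^n(z)$ has the sign of $f_{ij}(z)$, so that $z\in S_i(y^n)$ if and only if $z\in C_i$. Hence the $C_i$ partition $E_N$ up to a null set, and bounded convergence gives

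$$
p(S_i(y^n))\to p(C_i),\qquad \int_{C_i}(z-x_i)\,dp(z)=\lim_n g_i(y^n)=0. \tag{2.3}
$$

Call $x_l$ *repeated* if $x_l=x_j$ for some $j\ne l$. In that case $f_{lj}(z)=\langle z-x_l,e_{lj}\rangle$. This function is positive on $C_l$, and by (2.3) its integral over $C_l$ is zero. Thus $p(C_l)=0$ whenever $x_l$ is repeated.

Now fix $i$, and take a ball $B$ about $x_i$ so small that its points are strictly nearer to $x_i$ than to any $x_l\ne x_i$. By (2.2), $B$ misses $C_l$ whenever $x_l\ne x_i$. Since $x_i\in R$,

$$
0<p(B)\le\sum_{l:\,x_l=x_i}p(C_l). \tag{2.4}
$$

If $x_i$ were repeated, every term of the sum would vanish. So $x_i$ is not repeated, and $p(C_i)>0$.

As $i$ was arbitrary, $x$ is admissible. Then (2.2) shows that $C_i$ and $S_i(x)$ differ by a null set, and (2.3) gives the remaining assertions. ∎

For the second lemma, define

$$
\Phi_n=W(x^n)+D^2\sum_{i=1}^k\frac1{w_i^n}. \tag{2.5}
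$$

**LEMMA 2.** *For every $n\ge1$, almost surely*

$$
E(\Phi_{n+1}\mid\mathcal F_n)\le\Phi_n-\frac{|g(x^n)|^2}{n}. \tag{2.6}
$$

**PROOF.** Write $x_i,w_i,S_i,g_i$ for the values at time $n$. Suppose that $z=z_{n+k}$ falls in $S_i$, so that $x_i$ moves by $h=(z-x_i)/(w_i+1)$. Keeping the old cells can only overestimate $W(x^{n+1})$. Hence

$$
W(x^{n+1})-W(x^n)\le\int_{S_i}\big(|\xi-x_i-h|^2-|\xi-x_i|^2\big)\,dp(\xi)\le-2\langle g_i,h\rangle+|h|^2. \tag{2.7}
$$

Moreover

$$
|h|^2\le\frac{D^2}{(w_i+1)^2}\le D^2\Big(\frac1{w_i}-\frac1{w_i+1}\Big),
$$

and the right side is exactly the decrease in the second term of (2.5). Therefore

$$
\Phi_{n+1}-\Phi_n\le-\frac{2\langle g_i,\,z-x_i\rangle}{w_i+1}\qquad\text{when } z\in S_i .
$$

Since $z$ is independent of $\mathcal F_n$, we may integrate over $z\in S_i$ and sum over $i$. By (2.1), this gives

$$
E(\Phi_{n+1}\mid\mathcal F_n)-\Phi_n\le-\sum_{i=1}^k\frac{2|g_i|^2}{w_i+1}.
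$$

Finally, $w_i+1\le 2n$. ∎

**PROOF OF THEOREM 1.** By lemma 2, $\Phi_n$ is a nonnegative supermartingale, so it converges almost surely ([8], chapter 11). Each $1/w_i^n$ is monotone in $n$, so $W(x^n)$ converges as well. Taking expectations in (2.6) and summing, we obtain

$$
E\sum_{n=1}^\infty\frac{|g(x^n)|^2}{n}\le E\Phi_1\le(k+1)D^2. \tag{2.8}
$$

The series is thus almost surely finite. Since $\sum1/n=\infty$, it follows that $g(x^n)\to0$ along a subsequence. By lemma 1, a further subsequence converges to an admissible unbiased $x$, and then $\lim W(x^n)=W(x)=V(x)$. ∎

**PROOF OF THEOREM 2.** Kronecker's lemma ([8], chapter 12) states that if $\sum a_n/n$ converges, then $m^{-1}\sum_{n\le m}a_n\to0$. By (2.8), therefore, almost surely

$$
\frac1m\sum_{n=1}^m|g(x^n)|^2\to0. \tag{2.9}
$$

The expression in theorem 2 equals $m^{-1}\sum_{n\le m}\sum_i|g_i(x^n)|$. By the Cauchy–Schwarz inequality, its square is at most $k$ times the left side of (2.9). ∎

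**2.3. Remarks.** The proof in [5], which is the only earlier complete proof of theorem 1 known to us, averages over the new observation before estimating the quadratic error. This produces the series $\sum_n(p_i^n)^2/(w_i^n+1)^2$. Its convergence is obtained by comparing the weights with the accumulated cell probabilities, through an inequality of Dubins and Savage. A separate convergence lemma, proved by a stopping argument, is then applied. In lemma 2 the error is paid for on each path by the weight that has just increased, and both of these steps disappear.

On the geometric side, [5] uses a uniform statement, that the centroid of a convex set of probability at least $\delta$ stays away from the boundary of the set. A separate continuity argument then shows that the limit is unbiased. In lemma 1 no uniform estimate is needed, and distinctness and unbiasedness both come from (2.3).

The argument of [3] for convergence of the cost is close to lemma 2, but it gives only the first half of theorem 1. To locate limit points, that paper establishes the differentiability of $W$, imposes conditions on the learning rates over long intervals of time, and assumes that the stationary points do not accumulate at configurations with coincident members. None of this is required here.

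Finally, we used (i) and (ii) only through two facts: hyperplanes are null, and the support of $p$ is compact and convex. All the results of this note hold for any distribution with these properties.

## 3. Application to the whole sequence

Theorem 2 says that the means are nearly unbiased at most times. In section 2.3 of [5], convergence of $\sum_i p_i^n|x_i^n-u_i^n|$ to zero along the whole sequence is discussed under additional conditions on the unbiased $k$-points. We show that no such conditions are needed. This also gives, for distributions satisfying (i) and (ii), the convergence to stationary points that [3] leaves open for the running-mean rule. (The setting of [3] allows nonconvex supports, which we do not treat.)

Let $U$ be the set of admissible unbiased $k$-points. It is compact by lemma 1, and nonempty by the proof of theorem 1.

**THEOREM 3.** *Under* (i) *and* (ii) *there is a constant $c>0$, depending only on $p$ and $k$, such that almost surely*

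(a) $\liminf_n w_i^n/n\ge c$ *for every $i$;*

(b) $\operatorname{dist}(x^n,U)\to0$, *so that every limit point of $x^n$ is unbiased and has distinct members;*

(c) $|x_i^n-u_i^n|\to0$ *for every $i$.*

*If $U$ is finite, then $x^n$ converges almost surely to a point of $U$.*

**PROOF.** There is a $c>0$ such that, for admissible $y$,

$$
|g(y)|<c\quad\text{implies}\quad\min_i p(S_i(y))\ge c. \tag{3.1}
$$

Otherwise, counterexamples for $c=1,\frac12,\frac13,\dots$ would form a sequence contradicting lemma 1. In the same way, for every $\varepsilon>0$ there is a $\delta>0$ such that, for admissible $y$,

$$
|g(y)|<\delta\quad\text{implies}\quad\operatorname{dist}(y,U)<\varepsilon. \tag{3.2}
$$

By (2.9), almost surely the set $\{n:|g(x^n)|\ge\delta\}$ has density zero for every $\delta>0$.

To prove (a), let $I_i^n=w_i^{n+1}-w_i^n$. This takes the values $0$ and $1$, and $E(I_i^n\mid\mathcal F_n)=p_i^n$. The partial sums of $\sum_n(I_i^n-p_i^n)/n$ form a martingale bounded in $L^2$, and such a martingale converges almost surely ([8], chapter 12). Kronecker's lemma now gives

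$$
\frac{w_i^{m+1}}m-\frac1m\sum_{n=1}^m p_i^n\to0 .
$$

By (3.1), $p_i^n\ge c$ outside a set of density zero, and (a) follows.

For (b) we use an argument of a kind common in the study of stochastic gradient methods (compare [1]). By (a), for all large $n$,

$$
|x^{n+1}-x^n|\le\frac{2D}{cn}. \tag{3.3}
$$

Given $\varepsilon>0$, take $\delta$ as in (3.2). Since the exceptional times have density zero, for all large $n$ there is an integer $m\in[n,(1+\varepsilon)n]$ with $|g(x^m)|<\delta$. Then

$$
\operatorname{dist}(x^n,U)\le|x^n-x^m|+\operatorname{dist}(x^m,U)\le\frac{2D\varepsilon}{c}+\varepsilon .
$$

As $\varepsilon$ is arbitrary and $U$ is compact, this proves (b).

For (c), note that $g_i(y)$ and $p(S_i(y))$ are continuous at each admissible $x$. Indeed, a point on none of the bisecting hyperplanes of $x$ keeps its cell for all $y$ near $x$, so bounded convergence applies. On $U$ we have $g_i=0$, and $p(S_i)\ge c$ by (3.1). Hence (b) gives $g_i(x^n)\to0$ and $\liminf_n p_i^n\ge c$, and (c) follows from (2.1).

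If $U$ is finite, choose balls about its points at positive distance from one another. By (b), $x^n$ eventually stays in their union, and by (3.3) it eventually stays in one of them. By (b) again, it converges to the center of that ball. ∎

When $U$ is infinite, as for two means on a uniform disk, we do not claim that $x^n$ converges to a single $k$-point.

## REFERENCES

[1] D. P. BERTSEKAS and J. N. TSITSIKLIS, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, Vol. 10 (2000), pp. 627–642.

[2] L. BOTTOU and Y. BENGIO, "Convergence properties of the $K$-means algorithms," *Advances in Neural Information Processing Systems*, Vol. 7 (1995), pp. 585–592.

[3] S. DASGUPTA, G. MAHAJAN, and G. SO, "Convergence of online $k$-means," arXiv:2202.10640, 2022.

[4] M. EMELIANENKO, L. JU, and A. RAND, "Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$," *SIAM J. Numer. Anal.*, Vol. 46 (2008), pp. 1423–1441.

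[5] J. MACQUEEN, "Some methods for classification and analysis of multivariate observations," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1967, pp. 281–297.

[6] G. PAGÈS and J. YU, "Pointwise convergence of the Lloyd algorithm in higher dimension," arXiv:1401.0192, 2014.

[7] H. ROBBINS and D. SIEGMUND, "A convergence theorem for non negative almost supermartingales and some applications," *Optimizing Methods in Statistics*, New York, Academic Press, 1971, pp. 233–257.

[8] D. WILLIAMS, *Probability with Martingales*, Cambridge University Press, 1991.
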